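# A Tight Square-Root Law for Portfolio Compression in Diversified Financial Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolio compression cancels cycles of debt while keeping all net positions fixed. Csáji, Mateiu, Popa and Schlotter asked whether compression can help a large fraction of the banks in a market, and proved that minimizing the number of defaults is NP-hard. We study their model, with all liabilities between banks and nonnegative endowments. Let $\delta$ be the largest fraction of any group's debts to the rest of the market that is not offset by its claims. Let $\varepsilon$ measure the average concentration of the banks' portfolios by the Herfindahl index.

We give a deterministic polynomial-time algorithm that reads only the liabilities and returns a compression under which at most $(\sqrt\delta+O(\varepsilon^{1/16}))\,n$ of the $n$ banks default by contagion. This holds simultaneously for all endowments, default costs, priority lists and clearing vectors. In particular, the algorithm approximates the optimal number of defaults within this additive error.

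The leading term is optimal in two senses. For every $\delta$, there are arbitrarily diversified markets in which every compression leaves almost $\sqrt\delta\,n$ contagious defaults. For every $\gamma>0$ and all sufficiently small $\delta$, achieving additive error $(1-\gamma)\sqrt\delta\,n$ is NP-hard, even with known endowments and arbitrarily small $\varepsilon$.

As an application, suppose that contracts have comparable sizes and independent, uniformly random directions, and that every bank has $\omega(\log n)$ counterparties. Then, with high probability, compression confines contagion to $o(n)$ banks, whatever the topology.

## 1 Introduction

In over-the-counter markets, gross obligations are much larger than net positions. D'Errico and Roukny [2021] found that about three quarters of the gross notional in European credit default swap markets exceeds what the net positions require. Portfolio compression removes such offsetting obligations without changing anyone's net position.

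A smaller volume of debt need not mean fewer defaults. A bank whose net debt exceeds its endowment fails under every compression. Every other default is *contagious*: it happens because some claim is not paid. Compression can prevent contagious defaults, but it can also cause them. Moreover, it is carried out before a shock arrives, when the relevant endowments are still unknown.

There is one way to protect a bank that does not depend on the shock. If the bank is left with debts only, or with claims only, then it cannot default by contagion. Compression creates no new contracts, so some banks must usually remain as intermediaries between net debtors and net creditors. We determine how many are needed, in the worst case, in a diversified market.

### 1.1 Related Work

Three lines of research are relevant.

**Optimization of compression.** Our starting point is the work of Csáji et al. [2026]. They prove that minimizing the number of defaults by compression is NP-hard. Their positive results on compression are a greedy procedure that saves at least one bank, a polynomial-time test for whether all but one bank can be saved, and a mixed integer program. Earlier, O'Kane [2017] and D'Errico and Roukny [2021] studied the minimization of gross exposure. The latter also identified intermediaries, which they call dealers, as the source of excess notional. Amini and Feinstein [2023] consider systemic risk objectives, prove NP-hardness of a general formulation, and show that removing the maximum volume is optimal when the system is sufficiently secure. We are not aware of an earlier approximation guarantee for the number of defaults.

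**Clearing and systemic risk.** The clearing model is due to Eisenberg and Noe [2001], with the default costs of Rogers and Veraart [2013] and the priority classes of Kanellopoulos et al. [2024]. See Besting et al. [2026] for recent clearing algorithms. Schuldenzucker and Seuken [2020] and Veraart [2022] show that compression can be harmful and give conditions under which it is not.

**Balanced digraphs and rounding.** Our parameter $\delta$ is a reparametrization of the cut balance of Ene et al. [2016]. The square root has a familiar source: a random $q$-fraction of the vertices spans a $q^2$-fraction of the edges. The same effect governs connectivity under vertex sampling [Censor-Hillel et al. 2017]. Sampling alone does not give a compression, since every net position must be preserved exactly. Our rounding lemma adapts three ideas from discrepancy theory: the walk inside a polytope of Lovett and Meka [2015], the avoidance of large eigenvalues by Larsen [2019], and the variance potential of Bansal [2019].

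### 1.2 Our contribution

We address the question of Csáji et al. [2026] of how many banks a compression scheme can help. Throughout, all liabilities are between banks and endowments are nonnegative. Our bounds use the *imbalance* $\delta$ and the *concentration* $\varepsilon$ of the liabilities, both defined in Section 2.

In Section 3 we compute in polynomial time a compression that leaves at most $(\sqrt\delta+O(\varepsilon^{1/16}))n$ intermediaries, and hence at most that many contagious defaults. No further assumption on the topology is needed. A second bound depends only on a mean imbalance, so it tolerates a few very unbalanced banks.

In Section 4 we show that the term $\sqrt\delta$ is exact for every $\delta$ as $\varepsilon\to0$. In the same markets, almost all banks default by contagion if nothing is compressed. This also happens after a greedy compression that removes the maximum possible volume.

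In Section 5 we prove that the additive error of our algorithm is asymptotically optimal as $\delta\to0$, for arbitrarily diversified markets, unless $\mathsf P=\mathsf{NP}$. Thus knowing the endowments does not improve the leading term of the best polynomial-time guarantee.

In Section 6 we apply the algorithm to networks of large minimum degree whose contracts have comparable sizes and random directions.

Proofs of statements marked $(\star)$ are in the appendices.

## 2 Preliminaries

A *financial market* $M=(N,L,e,\alpha,\beta)$ consists of a set $N$ of $n$ banks, rational liabilities $L_{uv}\ge0$ owed by $u$ to $v$, endowments $e_v\ge0$, and default cost parameters $\alpha,\beta\in[0,1]^N$. We assume $L_{vv}=0$ and $L\neq0$. A pair $(u,v)$ with $L_{uv}>0$ is an *arc*.

For a matrix $x$, write $x(S,T)=\sum_{u\in S,v\in T}x_{uv}$, and let $\bar S=N\setminus S$. The *net debt* of $v$ is $b_v=L(v,N)-L(N,v)$. We put $b_v^\pm=\max\{\pm b_v,0\}$ and $b(S)=\sum_{v\in S}b_v$.

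**Clearing.** Bank $v$ *defaults* under payments $p$ if $e_v+p(N,v)<L(v,N)$. In a *priority-proportional clearing vector*, a bank that does not default pays in full. A defaulting bank $v$ distributes $\alpha_ve_v+\beta_vp(N,v)$ to one priority class of creditors after another, pro rata within each class. *Proportional clearing* is the case of a single class. Clearing vectors exist, and the maximal one can be computed in polynomial time [Csáji et al. 2026, Theorem 2]. Every clearing vector satisfies
$$0\le p\le L,\qquad p(v,N)\le e_v+p(N,v)\quad(v\in N).\tag{1}$$

**Compressions.** A *compression* is a circulation $C$ with $0\le C\le L$, and $M-C$ is the market with liabilities $L-C$. We work with the *residual* $x=L-C$. Residuals are exactly the matrices with
$$0\le x\le L,\qquad x(v,N)-x(N,v)=b_v\quad(v\in N).$$
By the theorem of Gale [1957], for $0\le\kappa\le L$,
$$\text{a residual }x\le\kappa\text{ exists}\iff b(S)\le\kappa(S,\bar S)\text{ for all }S\subseteq N.\tag{2}$$
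One maximum flow computation finds such a residual. We study the following problem.

> **Optimal Compression**
> **Input:** A financial market $M$ with priority lists.
> **Task:** Find a compression $C$ and a clearing vector for $M-C$ with the fewest defaults.

The optimal value is denoted by $\mathrm{OPT}(M)$.

**Contagion and intermediaries.** Bank $v$ is *insolvent* if $e_v<b_v$. The default of any other bank is *contagious*. Bank $v$ is an *intermediary* of a residual $x$ if both $x(v,N)$ and $x(N,v)$ are positive.

**Observation 1.** *After any compression and under any clearing vector, all insolvent banks default, and every other defaulting bank is an intermediary.*

*Proof.* If $e_v<b_v$, then $e_v+p(N,v)<b_v+x(N,v)=x(v,N)$. Now let $e_v\ge b_v$. If $v$ has no debts, it does not default, because $e_v\geq0$. If it has no claims, its debts total $b_v\le e_v$. ∎

**Imbalance and concentration.** The *imbalance* of $L$ is
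$$\delta=\max_{S:\,L(S,\bar S)>0}\frac{L(S,\bar S)-L(\bar S,S)}{L(S,\bar S)}\in[0,1].$$
By (2), this is the least $\delta$ for which some residual satisfies $y\le\delta L$. So it also measures how far all liabilities can be compressed at once.

For a residual $y$, let $\delta_v(y)$ be the largest ratio $y_{ij}/L_{ij}$ over the arcs incident with $v$, or $0$ if there are none. The *mean imbalance* is
$$\bar\delta=\min_y\frac1n\sum_{v}\delta_v(y)\le\delta .$$
Both parameters, and residuals attaining them, can be computed by linear programming.

The Herfindahl indices of the debts and of the claims of $v$ are
$$H_v^+=\sum_u\Big(\frac{L_{vu}}{L(v,N)}\Big)^2,\qquad H_v^-=\sum_u\Big(\frac{L_{uv}}{L(N,v)}\Big)^2,$$
taken to be $0$ if the denominator vanishes. Each index is at most the largest share of a single counterparty. The *concentration* of $L$ is $\varepsilon=\frac1n\sum_v(H_v^++H_v^-)$.

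**Example 1.** Consider banks $s,t,v_1,\dots,v_4$ with zero endowments. Let $L_{sv_i}=L_{v_it}=4$ and $L_{v_is}=L_{tv_i}=3$. The imbalance is $1/4$, and only $s$ is insolvent. Bilateral netting leaves one unit on each path $s\to v_i\to t$, and all four banks $v_i$ default. Another compression leaves four units on $s\to v_1\to t$ and nothing else. It removes the same volume and has only one contagious default.

## 3 Algorithm for Confining Contagion

This section establishes our main result.

**Theorem 1.** *Given only the liabilities $L$, a deterministic polynomial-time algorithm computes a compression $C$ whose number of intermediaries is at most*

- *(a) $\big(\sqrt\delta+O(\varepsilon^{1/16})\big)\,n$, and*
- *(b) $O\big(\sqrt{\bar\delta}+\varepsilon^{1/8}\big)\,n$,*

*with absolute constants. For all nonnegative endowments, default costs and priority lists, every clearing vector for $M-C$ has at most this many contagious defaults. Its number of defaults therefore exceeds $\mathrm{OPT}(M)$ by at most this amount.*

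The idea is to start from a residual $y\le\delta L$ and keep a fraction $q=\sqrt\delta$ of the banks as intermediaries. The debt passing through each of them grows by a factor $1/q$. An arc between two of them grows by a factor $1/q^2$, which just fits below $L$.

There are two obstacles. First, rescaling one bank disturbs the net positions of its neighbours. We pass these errors to a small set of *anchors*, so that only the anchors impose equations. Second, these equations are quadratic in the scaling factors. We write the scaling vector as an average of $k$ vectors in such a way that the equations are linear in each one. We then round the $k$ vectors in turn.

This gives the following statement, from which Theorem 1 will follow.

**Proposition 1.** *Let $y$ be a rational residual, let $k\ge2$ be an integer, and let $X=\{v:\delta_v(y)>(1-1/k)^2\}$. In time polynomial in $k$ and the input size, one can compute a residual whose number of intermediaries is at most*
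$$\frac{k}{k-1}\sum_v\sqrt{\delta_v(y)}\;+\;3k|X|\;+\;144\,k\,\varepsilon^{1/8}n .$$

### 3.1 Reserves and anchors

Scale $L$ to be integral, and write $\delta_v=\delta_v(y)$. Let $a$ be the power of two with $\varepsilon^{1/8}\le a<2\varepsilon^{1/8}$. We may assume $ka\le1$, since otherwise the claimed bound exceeds $n$. In particular, $a\le1/2$. Some bank has $H_v^+\ge1/n$, so $\varepsilon\ge n^{-2}$ and $an\ge1$.

For each $v$, take the least positive multiple of $ka$ that is at least $\frac k{k-1}\sqrt{\delta_v}$, and let $q_v$ be the minimum of this number and $1$. Then
$$ka\le q_v\le\tfrac k{k-1}\sqrt{\delta_v}+ka.\tag{3}$$
We have $q_v=1$ for $v\in X$, and $\delta_v\le(1-1/k)^2q_v^2$ for $v\notin X$. Hence $y_{uv}\le(1-1/k)^2q_uq_vL_{uv}$ on every arc with an end outside $X$.

We keep a small reserve on every arc, so that it can later be adjusted in both directions. Put
$$\rho=ka^2/2,\qquad x=(1-\rho)y+\rho L.$$
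As a convex combination of residuals, $x$ is a residual, and $x\ge\rho L$. By (3), $\rho\le q_uq_v/(2k)$. Since $(1-1/k)^2+1/(2k)\le1-1/k$, we get
$$x_{uv}\le(1-1/k)\,q_uq_vL_{uv}\qquad\text{unless }u,v\in X.\tag{4}$$

**Lemma 1 $(\star)$.** *One can find in polynomial time a set $R\supseteq X$ with $|R|\le|X|+2an$ such that every $u\notin R$ satisfies*
$$L(u,R)\ge\tfrac a2L(u,N)\qquad\text{and}\qquad L(R,u)\ge\tfrac a2L(N,u).$$

The banks in $R$ are the *anchors*. The banks in $O=N\setminus R$ are *ordinary*.

### 3.2 Rescaling the debt that passes through a bank

For $u\in O$, let $\tau_u=\min\{x(u,N),x(N,u)\}$. Then $x(u,N)=b_u^++\tau_u$ and $x(N,u)=b_u^-+\tau_u$. Given $t\in\mathbb R^O$, we want to replace $\tau_u$ by $\tau_ut_u$. The debts and the claims of $u$ must then be multiplied by
$$\lambda_u(t)=\frac{b_u^++\tau_ut_u}{x(u,N)}\qquad\text{and}\qquad\mu_u(t)=\frac{b_u^-+\tau_ut_u}{x(N,u)},$$
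respectively. A ratio with denominator zero is read as $1$. Both factors are convex combinations of $1$ and $t_u$.

The errors that this causes at ordinary banks, relative to their positions with the anchors, are
$$\xi_u(t)=\frac{\sum_{v\in O}x_{uv}(\mu_v(t)-1)}{x(u,R)},\qquad \zeta_v(t)=\frac{\sum_{u\in O}x_{uv}(\lambda_u(t)-1)}{x(R,v)}.$$
If a denominator vanishes here, then so does the numerator, by Lemma 1 and $x\ge\rho L$. We then read the ratio as $0$.

For $s,t\in\mathbb R^O$, define
$$f(s,t)_{uv}=x_{uv}\cdot\begin{cases}\lambda_u(s)\,\mu_v(t)&u\in O,\ v\in O,\\ \lambda_u(s)\,(1-\xi_u(t))&u\in O,\ v\in R,\\ (1-\zeta_v(s))\,\mu_v(t)&u\in R,\ v\in O,\\ 1&u\in R,\ v\in R.\end{cases}$$
Here $s$ rescales debts and $t$ rescales claims. To treat both sides of a bank equally, we average over ordered pairs, as in a U-statistic. For $t^1,\dots,t^k\in\mathbb R^O$, put
$$F=\frac1{k(k-1)}\sum_{i\ne j}f(t^i,t^j),\qquad \bar t=\frac1k\sum_jt^j .$$

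**Lemma 2.**

- *(i) $F$ is affine in each $t^j$ when the other vectors are fixed, and $F=x$ when $t^1=\dots=t^k=\mathbf1$.*
- *(ii) Every $u\in O$ satisfies $F(u,N)=b_u^++\tau_u\bar t_u$ and $F(N,u)=b_u^-+\tau_u\bar t_u$.*
- *(iii) Suppose that $t^j\ge0$, $\bar t_u\le1/q_u$ and $|\xi_u(t^j)|,|\zeta_u(t^j)|\le1/k$ for all $j$ and all $u\in O$. Then $0\le F\le L$.*

*Proof.* Part (i) holds because $f$ is affine in each argument, only pairs $i\ne j$ occur, and $f(\mathbf 1,\mathbf 1)=x$.

For (ii), the definition of $\xi_u$ gives
$$f(s,t)(u,N)=\lambda_u(s)\Big(\sum_{v\in O}x_{uv}\mu_v(t)+x(u,R)\,(1-\xi_u(t))\Big)=\lambda_u(s)\,x(u,N)=b_u^++\tau_us_u .$$
Symmetrically, $f(s,t)(N,u)=b_u^-+\tau_ut_u$. Averaging over $i\neq j$ proves (ii).

Under the assumptions of (iii), all factors in $f(t^i,t^j)$ are nonnegative, so $F\ge0$. Also $\lambda_u(\bar t),\mu_u(\bar t)\le1/q_u$. For $u,v\in O$, adding the nonnegative terms with $i=j$ and using (4) gives
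$$F_{uv}\le\tfrac k{k-1}\,x_{uv}\,\lambda_u(\bar t)\,\mu_v(\bar t)\le L_{uv}.$$
For $u\in O$ and $v\in R$, we have $F_{uv}\le(1+1/k)\,x_{uv}/q_u\le L_{uv}$, again by (4). The case $u\in R$, $v\in O$ is symmetric. Between anchors, $F$ equals $x$. ∎

By (ii), the ordinary banks keep their net positions for every choice of $t^1,\dots,t^k$. Only the $|R|$ equations at the anchors remain to be enforced.

The errors are linear in $t-\mathbf1$. Let $G$ be the matrix for which $G(t-\mathbf1)$ lists the numbers $k\xi_u(t)$ and $k\zeta_u(t)$ for $u\in O$. In a nonzero row for $\xi_u$, the entry in column $v$ lies between $0$ and
$$\frac{k\,x_{uv}}{x(u,R)}\le\frac{2k}{\rho a}\cdot\frac{L_{uv}}{L(u,N)}=\frac4{a^3}\cdot\frac{L_{uv}}{L(u,N)}.$$
The rows for $\zeta_u$ are bounded in the same way. Hence the Frobenius norm of $G$ satisfies
$$\|G\|_F^2\le16\,\varepsilon n/a^6\le16\,a^2n.\tag{5}$$

### 3.3 Rounding

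The next lemma moves most coordinates of a vector to their bounds. It preserves a few equations exactly and keeps the errors small.

**Lemma 3 $(\star)$.** *Let $G$ be a rational matrix with columns $G_1,\dots,G_p$, and let $c\in\mathbb Q^p$ with $c\ge\mathbf1$. Let $\mathcal W\subseteq\mathbb R^p$ be an affine subspace that contains $\mathbf1$ and is given by $r$ rational equations. One can find in polynomial time a point $t\in\mathcal W$ with $0\le t\le c$ and $\|G(t-\mathbf1)\|_\infty\le1$, such that at most*
$$2r+4\sum_ic_i\|G_i\|_2^2$$
*coordinates satisfy $0<t_i<c_i$.*

### 3.4 The complete algorithm

> **Algorithm 1: Compression with few intermediaries**
>
> 1. Compute $q$, $x$ and $R$. Set $t^1=\dots=t^k=\mathbf1$ and $O_1=O$.
> 2. For $j=1,\dots,k$:
>    - Apply Lemma 3 to the coordinates $(t^j_u)_{u\in O_j}$, with the corresponding columns of $G$ and the bounds $c_u=k/q_u-(k-j)$. Let $\mathcal W$ require that $\sum_{u\in O}q_ut_u^j$ and the numbers $F(v,N)-F(N,v)$ for $v\in R$ keep their current values.
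>    - Set $O_{j+1}=\{u\in O_j:t_u^j=0\}$.
> 3. Obtain $\kappa$ from $L$ as follows. For each $u\in O_{k+1}$, set the arcs entering $u$ to zero if $b_u\ge0$, and set the arcs leaving $u$ to zero if $b_u\le0$.
> 4. Return a residual $x^*\le\kappa$, found by a maximum flow computation.

*Proof of Proposition 1.* We first analyse the algorithm in exact arithmetic.

**Correctness.** By Lemma 2(i), $\mathcal W$ is an affine subspace given by $|R|+1$ equations. It contains $\mathbf 1$, the value of $t^j$ at the start of round $j$. Also $c_u\ge j\ge1$. So Lemma 3 applies.

Suppose that $u\in O_j\setminus O_{j+1}$. At the end, $t^i_u=0$ for $i<j$ and $t_u^i=1$ for $i>j$. Therefore
$$k\bar t_u=t_u^j+(k-j)\le k/q_u.\tag{6}$$
For $u\in O_{k+1}$, all $t_u^j$ are zero. Lemma 3 guarantees the error bounds in Lemma 2(iii), so $0\le F\le L$. The anchors keep their net positions by the choice of $\mathcal W$, and the ordinary banks keep theirs by Lemma 2(ii). Hence $F$ is a residual.

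Every arc set to zero in Step 3 carries a factor $\lambda_u(t^j)=0$ or $\mu_u(t^j)=0$ in each term of $F$. So $F\le\kappa$, and Step 4 succeeds.

**Output.** No bank in $O_{k+1}$ is an intermediary of $x^*$. Call a bank in $O\setminus O_{k+1}$ *full* if (6) holds with equality, and *partial* otherwise.

A full bank has $q_u\bar t_u=1$. The algorithm preserves $\sum_{u\in O}q_u\bar t_u=\sum_{u\in O}q_u$, and all terms are nonnegative. So there are at most $\sum_uq_u$ full banks.

By (3), $c_u\le1/a$. Lemma 3 and (5) therefore bound the number of partial banks created in one round by
$$2(|R|+1)+64\,an\le2|X|+70\,an.$$
Adding the anchors, the full banks and the partial banks of all $k$ rounds, and using (3), we get at most
$$\tfrac k{k-1}\sum_v\sqrt{\delta_v}+3k|X|+72\,kan$$
intermediaries. Since $a<2\varepsilon^{1/8}$, this is the claimed bound.

**Running time.** Each round takes time polynomial in the size of its input. To stop encoding lengths from compounding over the rounds, we make one modification. At the end of round $j$, we round the values $t_u^j$ of the partial banks down to multiples of $2^{-P}$, without changing $O_{j+1}$. If $P$ is polynomial, then every call to Lemma 3 has input of polynomial size.

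Rounding down preserves $t^j\ge0$ and (6), and it does not increase $\sum_u q_u\bar t_u$. So the count above remains valid. Also, $F$ still vanishes on the arcs set to zero in Step 3.

The functions $F$, $\xi$ and $\zeta$ have degree at most two and coefficients of polynomial encoding length, and all variables lie in $[0,1/a]$. Hence a polynomial $P$ ensures that the constraints $0\le F\le\kappa$ and $F(v,N)-F(N,v)=b_v$ are violated by less than $1$ in total. It follows that $b(S)<\kappa(S,\bar S)+1$ for every $S$. Both $b$ and $\kappa$ are integral, so $b(S)\le\kappa(S,\bar S)$. By (2), Step 4 still finds an exact residual. ∎

*Proof of Theorem 1.* For (a), we may assume $\varepsilon\le1$. Take a residual $y\le\delta L$ and $k=\lceil\varepsilon^{-1/16}\rceil+1$. Then $k\le3\varepsilon^{-1/16}\le3n$. If $\sqrt\delta>1-1/k$, the bound is trivial. Otherwise $X=\emptyset$, and Proposition 1 bounds the fraction of intermediaries by
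$$\sqrt\delta+\frac1{k-1}+144\,k\varepsilon^{1/8}=\sqrt\delta+O(\varepsilon^{1/16}).$$

For (b), take $k=2$ and a residual $y$ attaining $\bar\delta$. Then $|X|\le4\bar\delta n$ by Markov's inequality, and $\sum_v\sqrt{\delta_v}\le\sqrt{\bar\delta}\,n$ by concavity. The fraction of intermediaries is at most $2\sqrt{\bar\delta}+24\bar\delta+288\,\varepsilon^{1/8}$.

The algorithm returns the better of the two compressions. The statements about defaults follow from Observation 1. ∎

## 4 Markets Where the Bound Is Attained

We now show that $\sqrt\delta$ cannot be improved, even by a compression tailored to the endowments. The same markets show that removing as much volume as possible is not enough.

**Theorem 2.** *For every rational $\delta\in(0,1]$ and all $\varepsilon,\gamma>0$, there is a market with imbalance at most $\delta$, concentration at most $\varepsilon$, zero endowments and proportional clearing such that:*

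- *(a) after any compression, every clearing vector has at least $(\sqrt\delta-\gamma)n$ contagious defaults;*
- *(b) without compression, every clearing vector has at least $(1-\gamma)n$ contagious defaults;*
- *(c) the bound in (b) also holds after bilateral netting, although this leaves no cycle and minimizes the total remaining liability.*

In particular, the outcome in (c) is a possible result of the greedy procedure of Csáji et al. [2026], which cancels arbitrary cycles until none is left. On the same market, Theorem 1 reduces the fraction of contagious defaults to $\sqrt\delta+O(\varepsilon^{1/16})$.

The proofs here and in Section 5 use the following lemma. Call $v$ *indebted* in a residual $x$ if $x(v,N)>0$.

**Lemma 4.** *Suppose that all endowments are zero. For every compression and every clearing vector of the compressed market, there is a residual all of whose indebted banks default. Consequently, $\mathrm{OPT}(M)$ is the least number of indebted banks in a residual.*

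*Proof.* Let $x$ be the residual of the compression and $p$ the clearing vector. By (1), $p(v,N)\le p(N,v)$ for all $v$. Summing over $v$ shows that equality holds everywhere, so $p$ is a circulation. Hence $x-p$ is a residual. A bank indebted in $x-p$ does not pay in full, so it defaults. Conversely, only banks indebted in $x$ can default. ∎

**The relay market.** The construction has as parameters an index set $U$, integers $m$ and $h$ such that $h/|U|$ is an integer at least $m$, and *extra capacities* $w$. The banks are:

- two sets $A$ and $B$ of $h$ *relays* each, with $A$ split into equal parts $A_u$ for $u\in U$;
- a set $S_u$ of $m$ *sources* for each $u\in U$;
- a set $T$ of $m$ *sinks*.

The *middle arcs* are the pairs in $A\times B$. The *outer arcs* are the pairs in $S_u\times A_u$ for $u\in U$, and those in $B\times T$. Define
$$\begin{aligned}L_{ij}&=1+w_{ij},&y_{ij}&=\delta&&\text{on middle arcs, where }0\le w_{ij}\le h^2,\\ L_{ij}&=2h^2,&y_{ij}&=\delta h/m&&\text{on outer arcs.}\end{aligned}$$
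For each of these arcs, also set $L_{ji}=L_{ij}-y_{ij}$. All other entries of $L$ and $y$ are zero.

Bilateral netting leaves the residual $y\le\delta L$, so the imbalance is at most $\delta$. Relays have net debt zero. Each source has net debt $\delta h^2/(m|U|)$, and each sink has net debt $-\delta h^2/m$.

No liability exceeds $2h^2$, and every bank has at least $m$ debts and $m$ claims of size at least $h^2$. So the concentration is at most $4/m$. We always take $m=\lceil4/\varepsilon\rceil$ and zero endowments. The insolvent banks are then exactly the sources.

*Proof of Theorem 2.* Take $|U|=1$, $w=0$, and $h$ so large that $2h\ge(1-\gamma)n$.

(a) Consider any residual, and let $A'\subseteq A$ and $B'\subseteq B$ be its indebted relays. At least $\delta h^2$ units remain on the middle arcs. A relay that is not indebted has no claims either, so these units lie in $A'\times B'$. Hence $|A'||B'|\ge\delta h^2$, and $|A'|+|B'|\ge2\sqrt\delta\,h\ge(\sqrt\delta-\gamma)n$. Lemma 4 gives the claim.

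(b) Under proportional clearing, a defaulting bank underpays all its creditors. A relay defaults as soon as one of its claims is underpaid. The sources default, so all of $A$ defaults, and then all of $B$.

(c) The residual $y$ is acyclic. The payments form a circulation, so they are zero, and all relays default. Every residual has at least $\delta h^2$ units on each of the three layers of outer and middle arcs. The total of $y$ is exactly $3\delta h^2$, so it is minimum. ∎

Theorem 1 also fails without the term in $\varepsilon$. On a path with $L_{i,i+1}=1$, $L_{i+1,i}=1-\delta$ and zero endowments, the imbalance is $\delta>0$. Yet by Lemma 4, every compression leaves $n-2$ contagious defaults.

## 5 Computational Intractability of a Better Guarantee

Theorem 2 leaves open whether an efficient algorithm that knows the endowments can come closer to $\mathrm{OPT}(M)$. For small $\delta$, the following reduction from Label Cover rules this out.

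**Theorem 3 $(\star)$.** *For every $\gamma\in(0,1/2)$ there is a $\delta_0>0$ such that the following holds for all fixed rational $\delta\in(0,\delta_0]$ and $\varepsilon>0$. Given a market with imbalance at most $\delta$ and concentration at most $\varepsilon$, it is NP-hard to distinguish between*
$$\mathrm{OPT}(M)\le\gamma\sqrt\delta\,n\qquad\text{and}\qquad\mathrm{OPT}(M)\ge(1-\gamma)\sqrt\delta\,n.$$
*This holds with zero endowments, no default costs and proportional clearing.*

An algorithm with additive error less than $(1-2\gamma)\sqrt\delta\,n$ would separate the two cases. So, unless $\mathsf P=\mathsf{NP}$, the leading constant $1$ in Theorem 1(a) is the best possible for an additive approximation. Since $\gamma$ is arbitrary, there is also no constant-factor approximation that works for all small $\delta$.

## 6 Markets with Randomly Directed Contracts

The value of a derivative can move in favour of either party. Exposures are therefore often modelled as independent symmetric random variables [Duffie and Zhu 2011]. We show that such symmetry makes the mean imbalance small on every network of sufficiently large minimum degree.

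Fix a simple undirected graph on $N$. For each edge $\{u,v\}$, fix two nonnegative rational amounts whose sum lies in $[1,W]$. One of them may be zero. An independent fair coin decides which amount is $L_{uv}$ and which is $L_{vu}$. There are no other liabilities.

**Theorem 4 $(\star)$.** *If the graph has minimum degree at least $d\geq 1$, then with probability $1-O(n^{-4})$ the compression of Theorem 1 leaves*
$$O\Big(\big(W\log n\,/\,d\big)^{1/8}\Big)\,n$$
*intermediaries.*

For bounded $W$ and $d=\omega(\log n)$, contagion is thus confined to $o(n)$ banks. The nonnegative endowments, default costs and priority lists may be chosen adversarially after the liabilities and the compression are known. The theorem covers Erdős–Rényi markets with independent arcs of constant probability and independent uniform liabilities in $[100,1000]$, as in the simulations of Csáji et al. [2026].

## 7 Summary and Future Directions

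We considered markets with only interbank liabilities and nonnegative endowments. As concentration tends to zero, the worst-case fraction of banks that compression cannot protect from contagion is exactly the square root of the imbalance. One compression, computed in polynomial time from the liabilities, achieves this for all shocks and priority lists. For small imbalance, its additive error is asymptotically optimal unless $\mathsf P=\mathsf{NP}$.

Several questions remain. Our error term in $\varepsilon$ is too large to be informative for markets of realistic size. What is its true order, and what is the true rate in Theorem 4? Our compression increases no liability, but it may leave some banks worse off, which raises the question of their consent. Finally, a bank with outside creditors can be harmed by losses on its net claims even when it is not an intermediary. Markets with such creditors will need a different approach.

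## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 1

Let $R_0$ contain each bank independently with probability $a$. Consider all shares $L(u,R_0)/L(u,N)$ and $L(R_0,u)/L(N,u)$ with nonzero denominator. Each such share $Z$ has mean $a$, and its variance is at most $aH_u^+$ or $aH_u^-$, respectively. Therefore
$$\Phi=|R_0|+\frac4{a^2}\sum_Z(Z-a)^2$$
has expectation at most $an+4\varepsilon n/a\le2an$. Here we used $\varepsilon\le a^8$ and $a\le1/2$.

The function $\Phi$ is a quadratic polynomial in the indicator variables of $R_0$. So the method of conditional expectations finds, in polynomial time, a set $R_0$ with $\Phi\le2an$.

Let $R$ consist of $X$, $R_0$ and all banks that have a share $Z<a/2$. Each such share contributes at least $1$ to $\Phi$. Hence $|R|\le|X|+2an$, and every bank outside $R$ has the required shares. ∎

### A.2 Proof of Lemma 3

Put $g_i=\|G_i\|_2^2$ and $V=\sum_ic_ig_i$. Consider the polytope and the potential
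$$\mathcal P=\{t\in\mathcal W:\ 0\le t\le c,\ \|G(t-\mathbf1)\|_\infty\le1\},$$
$$\Psi(t)=\|G(t-\mathbf1)\|_2^2+2\sum_ig_i\,t_i(c_i-t_i).$$
We start at $\mathbf1\in\mathcal P$, where $\Psi\le2V$, and move inside $\mathcal P$ without increasing $\Psi$.

Call a row of $G$ *tight* if its entry in $G(t-\mathbf1)$ is $\pm1$. The second term of $\Psi$ is nonnegative on $\mathcal P$, so at most $2V$ rows are tight at any time. Let $J=\{i:0<t_i<c_i\}$. We stop once $|J|\le2r+4V$.

Otherwise, let $\mathcal Z$ be the space of vectors that are supported on $J$, parallel to $\mathcal W$ and orthogonal to all tight rows. Then
$$\dim\mathcal Z\ge|J|-r-2V>|J|/2.$$

We claim that some nonzero $z\in\mathcal Z$ satisfies
$$\mathcal Q(z):=\|Gz\|_2^2-2\sum_ig_iz_i^2\le0.$$
Suppose not. Let $\hat G$ have the columns $G_i/\sqrt{g_i}$ for $i\in J$, with a zero column when $g_i=0$. Put $\hat z_i=\sqrt{g_i}\,z_i$, so that $Gz=\hat G\hat z$. Then $\|\hat G\hat z\|_2^2>2\|\hat z\|_2^2$ for every nonzero $z\in\mathcal Z$. In particular, the map $z\mapsto\hat z$ is injective on $\mathcal Z$. By the Courant–Fischer theorem, $\hat G^{\mathsf T}\hat G$ has more than $|J|/2$ eigenvalues larger than $2$. But this matrix is positive semidefinite with trace at most $|J|$, a contradiction.

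For such a $z$, the potential is concave on the line $t+\mathbb Rz$, because $\mathcal Q$ is its quadratic part. The line meets $\mathcal P$ in a segment that has $t$ in its relative interior. At one endpoint of the segment, $\Psi$ is at most $\Psi(t)$, and we move there. All tight rows and bounds stay tight, and a new one becomes tight. So the number of steps is at most the number of rows plus the number of columns of $G$.

It remains to bound the encoding lengths. Take a rational basis of $\mathcal Z$, and run symmetric Gaussian elimination on the matrix of $\mathcal Q$ in this basis. The first nonpositive pivot yields a suitable $z$. This vector depends only on the input, on $J$ and on the set of tight rows, so it has polynomial size. Each step therefore multiplies a common denominator of the coordinates of $t$ by an integer of polynomial size. All numbers remain of polynomial size. ∎

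## B Proof of Theorem 3

An instance of **Label Cover** consists of a simple bipartite graph $(U,V,E)$ that is regular on each side, and a map $\pi_{uv}:[D]\to[D]$ for each edge, where $[D]=\{1,\dots,D\}$. A labeling $\varphi:U\cup V\to[D]$ *satisfies* the edge $uv$ if $\pi_{uv}(\varphi(u))=\varphi(v)$.

We use the following standard result [Arora et al. 1998; Raz 1998; for regularity see Feige 1998]. For every $s>0$, there is a $D$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than an $s$-fraction of them.

**Construction.** Let $s=\gamma^5/864$, take the corresponding $D$, and put $\delta_0=D^{-2}$. Given $\delta\le\delta_0$, set
$$Q=\Big\lceil\frac2{\gamma\sqrt\delta}\Big\rceil\ge D,\qquad K=Q\sqrt\delta\le\frac3\gamma.$$

We use the relay market of Section 4 with index set $U$. Let $h$ be the least multiple of $Q|U||V|$ with
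$$(|U|+1)\,m\le\gamma\sqrt\delta\,h/2.\tag{7}$$
The left-hand side counts the sources and sinks, so $(1-\gamma/2)n\le2h\le n$.

Split each $A_u$ into equal blocks $A_{u,1},\dots,A_{u,Q}$. Split $B$ into equal blocks $B_{v,i}$ for $v\in V$ and $i\in[Q]$. For every edge $uv$ and every $i\in[D]$, spread a total extra capacity of $\delta h^2/|E|$ evenly over the arcs from $A_{u,i}$ to $B_{v,\pi_{uv}(i)}$. All other extra capacities are zero.

The market has polynomial size, imbalance at most $\delta$ and concentration at most $\varepsilon$. By Lemma 4, it suffices to count indebted banks.

**Claim 1.** *If a labeling $\varphi$ satisfies all edges, then $\mathrm{OPT}(M)\le\gamma\sqrt\delta\,n$.*

*Proof.* For every edge $uv$, put $x=w$ on the arcs from $A_{u,\varphi(u)}$ to $B_{v,\varphi(v)}$. By regularity, a total of $\delta h^2/|U|$ leaves each $A_u$. Balance every relay by equal amounts on its $m$ outer arcs, and set all other entries of $x$ to zero.

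No outer arc carries more than $h^2$, and all sources and sinks have the correct net debt. So $x$ is a residual. Its indebted banks are the sources and a $1/Q$-fraction of the relays. By (7), their number is
$$|U|m+\frac{2h}Q\le\frac{\gamma\sqrt\delta\,h}2+\gamma\sqrt\delta\,h\le\gamma\sqrt\delta\,n.\qquad\triangleleft$$

**Claim 2.** *If no labeling satisfies more than an $s$-fraction of the edges, then $\mathrm{OPT}(M)\ge(1-\gamma)\sqrt\delta\,n$.*

*Proof.* Fix a residual. For $z\in U\cup V$ and $i\in[Q]$, let $r_{z,i}\in[0,1]$ be the fraction of indebted relays in the $i$-th block of $z$. Put $r_z=\sum_ir_{z,i}$, and let $r_U$ and $r_V$ be the averages of $r_z$ over $U$ and over $V$. The number of indebted relays is $(r_U+r_V)h/Q$.

For an edge $uv$, define
$$\sigma_{uv}=\sum_{i\in[D]}r_{u,i}\,r_{v,\pi_{uv}(i)}.$$
The set $S_u\cup A_u$ has net debt $\delta h^2/|U|$, and only middle arcs leave it. A middle arc can be positive in the residual only if both its ends are indebted. The total capacity of such arcs leaving $A_u$ is
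$$\frac{r_uh}{Q|U|}\cdot\frac{r_Vh}Q+\frac{\delta h^2}{|E|}\sum_{v:\,uv\in E}\sigma_{uv}.$$
This must be at least $\delta h^2/|U|$. Writing $\mathbb E_{v\sim u}$ for the average over the neighbours of $u$, we obtain
$$1\le\frac{r_ur_V}{K^2}+\mathbb E_{v\sim u}\,\sigma_{uv}.\tag{8}$$
In particular, $r_u>0$.

We decode a labeling in the usual way. Independently for each $z$ with $r_z>0$, pick $i\in[Q]$ with probability $r_{z,i}/r_z$. Give $z$ the label $i$ if $i\le D$, and the label $1$ in all other cases. Let $p_{uv}$ be the probability that $uv$ is satisfied. The average of $p_{uv}$ over the edges is at most $s$.

We have $\sigma_{uv}\le r_ur_vp_{uv}$. We also have $\sigma_{uv}\le r_u$, since every $r_{v,i}\le1$. Taking the geometric mean of these bounds gives $\sigma_{uv}\le r_u\sqrt{r_vp_{uv}}$.

Divide (8) by $r_u$ and average over $u$. Both ends of a uniformly random edge are uniformly distributed. So Jensen's inequality and the Cauchy–Schwarz inequality give
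$$\frac1{r_U}\le\mathbb E_u\frac1{r_u}\le\frac{r_V}{K^2}+\mathbb E_{uv}\sqrt{r_vp_{uv}}\le\frac{r_V}{K^2}+\sqrt{r_Vs}.\tag{9}$$

We claim that $r_U+r_V\ge2K(1-\gamma/2)$. This is clear if $r_U+r_V\geq 2K$. Otherwise $r_U,r_V\le6/\gamma$, and so
$$r_U\sqrt{r_Vs}\le(6/\gamma)^{3/2}\sqrt s=\gamma/2.$$
Then (9) gives $r_Ur_V\ge K^2(1-\gamma/2)$, and the claim follows from the inequality of arithmetic and geometric means.

The number of indebted relays is therefore at least
$$2h\sqrt\delta\,(1-\gamma/2)\ge(1-\gamma/2)^2\sqrt\delta\,n\ge(1-\gamma)\sqrt\delta\,n.\qquad\triangleleft$$

The two claims prove the theorem. ∎

## C Proof of Theorem 4

Let $\eta=(W\ln n/d)^{1/3}$. We may assume $n\ge3$ and $\eta\le1/8$, since otherwise the bound is trivial.

Fix disjoint sets $S,S'$ joined by $c$ edges. The sum $g=L(S,S')+L(S',S)\ge c$ does not depend on the coins. The difference $L(S,S')-L(S',S)$ is a sum of independent symmetric terms whose squares add up to at most $Wg$. By Hoeffding's inequality,
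$$\Pr\big[\,|L(S,S')-L(S',S)|>\theta g\,\big]\le2\exp\Big(-\frac{\theta^2c}{2W}\Big).\tag{10}$$

**Concentration.** Apply (10) with $\theta=1/2$ to each single bank and its complement. With probability at least $1-2n^{-63}$, every bank has total debts and total claims at least $d/4$. Each liability is at most $W$, so in this event $\varepsilon\le8W/d\le8\eta^3$.

**Removing sparse cuts.** We split the graph along sparse cuts, as in Benczúr and Karger [1996]. Put $\ell=\eta d$ and start with the single part $N$. While the subgraph induced by some part has a cut with fewer than $\ell$ edges, split the part along that cut. Suppose that the process ends with $\nu$ parts. Then fewer than $\ell\nu$ edges join different parts.

A part with at most $d/2$ vertices is incident with at least $d/2$ of these edges. So there are at most $4\ell\nu/d\le\nu/2$ such parts. There are at most $2n/d$ other parts, and hence $\nu\le4n/d$. It follows that at most $2\ell\nu\le8\eta n$ banks are incident with an edge between different parts.

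**Imbalance inside the parts.** Every cut of every part has at least $\ell$ edges. We use the following theorem of Karger and Stein [1996]. In a connected graph on $n'$ vertices, for each integer $j\ge1$, at most $(n')^{2j}$ cuts have size at most $j$ times the minimum.

Thus, for $j\ge2$, the parts together have at most $n^{2j}$ cuts with between $(j-1)\ell$ and $j\ell$ edges. Each of these cuts has at least $j\ell/2$ edges. With $\theta=4\eta$, we have $\theta^2\ell=16W\ln n$, so the probability in (10) is at most $2n^{-4j}$.

By the union bound, with probability $1-O(n^{-4})$ the event in (10) occurs for no cut of any part. In that case, the liabilities inside each part have imbalance at most $2\theta=8\eta$.

**Conclusion.** Inside each part, compress every liability to at most an $8\eta$-fraction of its value, which is possible by (2). Leave the liabilities between parts unchanged. The resulting residual $y$ has $\delta_v(y)\le8\eta$ for all but at most $8\eta n$ banks, so $\bar\delta\le16\eta$.

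Theorem 1(b) now bounds the fraction of intermediaries by
$$O\big(\eta^{1/2}+\eta^{3/8}\big)=O\big((W\log n/d)^{1/8}\big).\qquad\blacksquare$$
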